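# The Optimal Round Complexity of Distributed Training with Constant-Accuracy Local Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed methods such as CoCoA and the Adaptive Distributed Newton method (ADN) let each worker run any solver that reduces the error of its local subproblem by a factor $\eta<1$. For convex objectives they guarantee accuracy $\varepsilon$ after $O(1/((1-\eta)\varepsilon))$ rounds. We show that the best possible guarantee is $\Theta(1/((1-\eta)\sqrt\varepsilon))$. Acceleration therefore cannot reduce the factor $1/(1-\eta)$ at all. The lower bound holds on least squares, for randomized algorithms with unlimited communication. The matching algorithm handles non-smooth regularizers, treats the solver as a black box, and never tightens its tolerance. This removes the logarithmic overhead of accelerated schemes with shrinking tolerances. We also give matching linear rates, and an adaptive version that needs neither $\eta$ nor a smoothness constant.

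## 1 Introduction

When the data of a learning problem is spread over many machines, each machine can do useful work on its own part between synchronizations. A popular design leaves this work to an arbitrary solver and asks only that it remove a fixed fraction of the local error. Dünner et al. (2018) combine this design with a block-diagonal Hessian and an adaptive scale in their method ADN. We ask how much faster any method could be with the same local solvers.

**Problem Setup & Distributed Setting.** We minimize
$$F(\alpha)=f(A\alpha)+g(\alpha),\qquad g(\alpha)=\sum\nolimits_i g_i(\alpha_i),$$
where $f$ is convex and $\frac1\tau$-smooth, the $g_i$ are closed, proper and convex, and the minimum $F^\star$ is attained. The columns of $A\in\mathbb R^{d\times n}$ are split among $K$ workers, and worker $k$ holds the block $A_k$. We write $h(\alpha)=f(A\alpha)$.

Fix a matrix $W\succeq0$, let $Q$ be block-diagonal with blocks $A_k^\top WA_k$, and put $\|z\|_Q^2=z^\top Qz$. We call $\sigma\ge1$ *valid* if
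$$h(z)\le h(y)+\langle\nabla h(y),z-y\rangle+\tfrac\sigma2\|z-y\|_Q^2\qquad\text{for all }y,z, \tag{1}$$
and we assume that a valid $\sigma$ exists. For $W=I/\tau$, the value $\sigma=K$ is always valid. For least squares this $Q$ is the block Hessian of ADN, and for logistic regression it is the block Hessian at the origin.

The starting point is $\alpha_0\in\operatorname{dom}g$. We write $\varepsilon_0=F(\alpha_0)-F^\star$, and $D$ for the $Q$-distance from $\alpha_0$ to the set of minimizers. Linear rates are stated under the growth condition
$$\sigma\operatorname{dist}_Q(\alpha,\arg\min F)^2\le\kappa\,(F(\alpha)-F^\star)\qquad\text{for all }\alpha. \tag{2}$$
If the $g_i$ are $\mu$-strongly convex and $W=I/\tau$, then (2) holds with $\kappa=2\sigma\max_k\|A_k\|^2/(\mu\tau)$.

**Local solvers.** A *call* to worker $k$ specifies a vector $u\in\mathbb R^d$, a scale $s>0$ and a feasible local starting point $z$. These define the subproblem
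$$\mathcal M(\Delta)=\langle u,A_k\Delta\rangle+\tfrac s2\,\Delta^\top A_k^\top WA_k\Delta+\sum\nolimits_{i\text{ on worker }k}g_i(z_i+\Delta_i). \tag{3}$$
An *$\eta$-approximate solver* returns some $\Delta$ with
$$\mathcal M(\Delta)-\inf\mathcal M\le\eta\,\big(\mathcal M(0)-\inf\mathcal M\big). \tag{4}$$
This is the accuracy condition of ADN, where $u$ is the current gradient of $f$ and $s$ is the adaptive parameter. As in ADN, a *round* contains one call per worker. Throughout,
$$\theta:=1-\eta .$$

**Contributions.** The table shows the number of rounds needed for accuracy $\varepsilon$, with the initial distance and initial error suppressed.

| | Convex | Linear rate |
|---|---|---|
| ADN (Dünner et al., Theorems 1 and 2) | $O\big(\frac{\sigma}{\theta\varepsilon}\big)$, for bounded iterates | $O\big(\frac\kappa\theta\log\frac1\varepsilon\big)$ |
| Lower bound (Theorem 1) | $\Omega\big(\frac1\theta\sqrt{\sigma/\varepsilon}\big)$ | $\Omega\big(\frac{\sqrt\kappa}\theta\log\frac1\varepsilon\big)$ |
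| Upper bound (Theorem 2) | $O\big(\frac1\theta\sqrt{\sigma/\varepsilon}\big)$ | $O\big(\frac{\sqrt\kappa}\theta\log\frac1\varepsilon\big)$ |

In the ADN bounds, $\sigma/\theta$ acts like a smoothness constant, so one might hope that acceleration takes its square root. Our lower bound rules this out. Our upper bound shows that there is no further obstacle: for $\eta\le1/16$, a single call per iteration gives the rate $O(1/T^2)$, with no assumption that the iterates stay bounded. Theorem 3 recovers the adaptivity of ADN by finding both the scale and the number of calls at run time.

## 2 Method Description

### 2.1 Block-Separable Model

Iteration $t$ linearizes $h$ at a point $y_t$. Put
$$\ell_t(z)=h(y_t)+\langle\nabla h(y_t),z-y_t\rangle,\qquad \phi_t=\ell_t+g\le F.$$
With $\lambda=180\sigma$ and $S_t=t(t+1)/2$, define
$$\Psi_t(z)=\tfrac\lambda2\|z-\alpha_0\|_Q^2+\sum_{i=1}^t i\,\phi_i(z),\qquad \Phi_t=\Psi_t+(t+1)\phi_t. \tag{5}$$
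Both functions split over the workers.

The function $\Psi_t$ is the usual estimate function of accelerated dual averaging. It stays centered at $\alpha_0$, so solver errors do not move its center. The workers are given the *look-ahead model* $\Phi_t$, which counts the newest linearization a second time. In the analysis, this earns a credit proportional to the decrease that the solver achieves, and the credit pays for the error that the solver leaves.

### 2.2 Algorithm Procedure

**Algorithm 1.** *Input:* $\alpha_0$, $\sigma$, and a number of calls $N$. Set $x_0=z_0=\alpha_0$. For $t=1,2,\dots$:

1. Set $y_t=(S_{t-1}x_{t-1}+t\,z_{t-1})/S_t$ and form $\Phi_t$.
2. Starting from $z_{t-1}$, each worker applies its solver $N$ times in succession to its block of $\Phi_t$. Call the result $z_t$.
3. Set $x_t=(S_{t-1}x_{t-1}+t\,z_t)/S_t$.

An iteration counts as $N$ rounds. The output $y_t$ is available after $t-1$ iterations.

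## 3 Implementation

### 3.1 Shared Information

The master keeps $Ax_t$, $Az_t$ and a running sum of gradients. In iteration $t$ it broadcasts
$$\bar u=\frac1{S_{t+1}}\Big(\sum_{i\le t}i\,\nabla f(Ay_i)+(t+1)\nabla f(Ay_t)\Big).$$
Up to a constant, block $k$ of $\Phi_t/S_{t+1}$, expanded around the current local point $z$, is the subproblem (3) with
$$s=\lambda/S_{t+1},\qquad u=\bar u+s\,WA_k(z-\alpha_{0,k}).$$
Worker $k$ returns $A_kz_{t,k}$. One $d$-vector therefore travels in each direction per worker, and only once every $N$ calls.

### 3.2 Adaptive Choice of $\sigma$ and $N$

Write $\Delta_t=z_t-z_{t-1}$. For $t\ge2$, let $d_t=\ell_t-\ell_{t-1}$, and let $\delta_t$ be the gradient of this affine function. After the first iteration, the analysis uses smoothness only through the inequality
$$S_{t-1}d_t(x_{t-1})+2t\langle\delta_t,p\rangle\le3\sigma\|\Delta_{t-1}\|_Q^2+12\sigma\|p\|_Q^2, \tag{6}$$
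mainly at $p=p_t:=-\frac{2t+1}{2t+2}\Delta_t$. It can be checked by exchanging a few scalars.

**Algorithm 2.** Start with $\sigma=N=1$ and run Algorithm 1 with two additions. Keep the best $y_t$ seen.

- *Model test.* In iteration 1, check $3F(z_1)\le\Phi_1(z_1)$. In iteration $t\ge2$, check (6) at $p_t$. On failure, double $\sigma$ and restart from $\alpha_0$.
- *Solver audit.* For $t=2,4,8,\dots$, before step 2, apply $tN$ calls to $\Psi_t$ starting from $z_{t-1}$, and call the result $\hat z$. Check (6) at $p=z_{t-1}-\hat z$ as a further model test. If it passes, check
$$S_tF(y_t)\le2\Psi_t(\hat z)-\Psi_t(z_{t-1})+F(\alpha_0)-F(z_1). \tag{7}$$
If (7) fails, double $N$ and restart from $\alpha_0$.

## 4 Convergence Analysis

The lower bound applies to the following class, which contains ADN on least squares and both algorithms above. A *$(T,L)$-algorithm* knows $f$, $g$, $\eta$ and the partition, and runs for $T$ rounds. In each round it accesses $A$ through

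- at most $L$ adaptively chosen products $A_kz$ or $A_k^\top u$, and
- one solver call per worker, with the $K$ calls issued simultaneously.

It may randomize, compute and communicate without limit, and it may output any vector. The number $L$ is arbitrary. Some limit is necessary, since an algorithm that reads all of $A$ needs no solver.

**Theorem 1 (lower bound).** *Let $K$ be even, $\eta\in[0,1)$ and $T,L\ge1$. For every $(T,L)$-algorithm, each of the following holds for some $\eta$-approximate solver and some instance with $f(v)=\frac12\|v-b\|^2$, $g=0$, $W=I$, $\alpha_0=0$ and $\varepsilon_0>0$.*

*(a) The output $\alpha$ satisfies*
$$\mathbb E F(\alpha)-F^\star\ \ge\ \frac{KD^2+\varepsilon_0}{84\,(1+24\theta T)^2}.$$

*(b) For any prescribed $\kappa\ge320$, condition (2) holds with $\sigma=K$, and*
$$\mathbb E F(\alpha)-F^\star\ \ge\ \frac{\varepsilon_0}{2\sqrt\kappa}\exp\Big(-\frac{144\,\theta T}{\sqrt\kappa}\Big).$$

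**Theorem 2 (upper bound).** *Let $\sigma$ be valid and $\eta^N\le1/16$, which holds for some $N\le4/\theta$.*

*(a) Algorithm 1 satisfies, for all $t\ge1$,*
$$F(y_t)-F^\star\le\frac{180\,\sigma D^2+2\varepsilon_0}{t(t+1)}.$$

*(b) Under (2), restarting from $y_t$ at $t=\lceil\sqrt{360\kappa+4}\,\rceil$ at least halves the error in every run.*

*If (4) holds only in conditional expectation, both statements hold in expectation.*

Let $B=\sigma D^2+\varepsilon_0$. Scaling $b$ gives $B$ any prescribed value in Theorem 1. The worst-case number of rounds is therefore
$$\Theta\Big(\frac1{1-\eta}\sqrt{\frac B\varepsilon}\Big)\quad\text{and}\quad\Theta\Big(\frac{\sqrt\kappa}{1-\eta}\log\frac{\varepsilon_0}\varepsilon\Big)$$
in the two regimes, with absolute constants. The first formula holds for $\varepsilon\le B/400$, and the second for $\kappa\ge320$ and $\varepsilon\le\varepsilon_0/\kappa$.

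**Theorem 3 (unknown $\sigma$ and $\eta$).** *Let $\sigma_\star$ be the smallest valid value, and let (4) hold at every call. For every $\varepsilon\in(0,\varepsilon_0]$, Algorithm 2 reaches accuracy $\varepsilon$ within*
$$O\Big(\frac1\theta\Big[\sqrt{\frac{\sigma_\star(D^2+\varepsilon_0)}\varepsilon}+\log\frac1\theta\Big]\Big)$$
*rounds, including audits and restarts.*

**Proof Sketch.** Complete proofs are in the Appendix.

**Step 1.** The hard instance is a weighted path, cut into long segments that alternate between two groups of workers. For any query supported on the explored part of the path, advancing through an $O(\theta)$ fraction of one segment already satisfies (4). The weights make a whole segment count as one link of the classical hard quadratic. Thus $T$ rounds do the work of $O(\theta T)$ exact steps.

**Step 2.** We hide the path among many copies by random rotations. The solver answers exactly on the copies that a random query uncovers, and these are nearly orthogonal to the copy that matters.

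**Step 3.** For the upper bound, let $G_t$ and $R_t$ be the errors in $\Phi_t$ before and after the calls. Because of the look-ahead, a potential increases by at least $(G_t-16R_t)/3$ in each iteration. A fixed relative accuracy keeps this increment non-negative, and the potential controls $F(y_t)$.

## 5 Related Work

**Constant-Accuracy Local Solvers.** Condition (4) goes back to CoCoA (Jaggi et al., 2014; Smith et al., 2018). Besides ADN, it is used in inexact successive quadratic approximation (Lee & Wright, 2019; Peng et al., 2018). These analyses give non-accelerated rates.

**Acceleration with Shrinking Tolerances.** Inexact accelerated proximal methods (Schmidt et al., 2011; Li & Wang, 2026) and accelerated CoCoA (Ma et al., 2021) obtain their rates from decreasing error schedules. Catalyst (Lin et al., 2015) also requires high inner accuracy. Meeting such tolerances through (4) alone costs a logarithmic number of calls per iteration. Theorem 2 removes this factor.

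**Acceleration without Logarithms.** Earlier results use more than (4). Monteiro & Svaiter (2013) need an approximate subgradient as a certificate; Barré et al. (2020) survey such criteria. Carmon et al. (2022) combine a two-point error guarantee with randomized debiasing. Kovalev et al. (2022) require a smooth subproblem.

The closest result is accelerated gradient boosting (Lu et al., 2020). It uses error feedback to obtain, in our notation, the rate $O(1/(\theta T)^2)$ for smooth unconstrained problems. We know of no earlier proof of this rate from (4) alone for non-smooth $g$, or without knowledge of $\eta$.

Algorithm 1 is built from estimate functions (Nesterov, 2005; Tseng, 2008) and the optimistic use of the last gradient (Rakhlin & Sridharan, 2013; Joulani et al., 2020). The new point is that the optimistic term can pay for solver errors.

**Lower Bounds.** The path quadratic is classical (Nesterov, 2004). Arjevani & Shamir (2015) split its links between machines, and Chen et al. (2017) treat partitions by features. Their round bounds assume structured updates and do not involve $\eta$. Reducing adaptive matrix queries to Gaussian ones by rotation invariance follows Simchowitz et al. (2018) and Chewi et al. (2023). The weighted segments and the truncated solver supply the new factor $1/(1-\eta)$.

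## 6 Conclusion

With constant-accuracy local solvers, the dependence of the ADN guarantees on $\sigma/\varepsilon$ and $\kappa$ can be reduced to its square root. The factor $1/(1-\eta)$ must remain, and no additional logarithm is needed.

The results have three limits. For non-quadratic $f$, our methods keep the metric $Q$ fixed, whereas ADN refreshes its Hessian. They also require (4) for vectors $u$ other than the current gradient, and for small scales $s$. Finally, the lower bound uses a worst-case solver and a dimension that grows with $T$ and $L$.

# Appendix

## A Analysis

Sections A.1–A.3 prove Theorem 1. Sections A.4 and A.5 prove Theorem 2, and Section A.6 proves Theorem 3. Norms without a subscript are Euclidean or Frobenius norms.

### A.1 The Weighted Path

Fix $\varrho\in[1,2]$ and set
$$m=\max\{1,\lfloor1/(3\theta)\rfloor\}\ge\frac1{6\theta},\qquad \Lambda=mL.$$
Call node $j\ge0$ a *joint* if $\Lambda$ divides $j$. Give the nodes the weights
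$$c_j=\begin{cases}\varrho^{\lfloor j/\Lambda\rfloor}&\text{if }j\text{ is a joint},\\ \varrho^{\lfloor j/\Lambda\rfloor}/\Lambda&\text{otherwise},\end{cases}\qquad C_j=c_0+\dots+c_j .$$
Let $\Gamma\ge C_{2LT}$ be a number fixed later, and put $\nu=\lfloor2\Gamma\rfloor$ and $J=\nu\Lambda$. Then $C_J\ge\nu+1\ge2\Gamma$, and hence $J>2LT$.

Let $P$ have rows $0,\dots,J$ and columns $1,\dots,J$, with column $j$ equal to
$$\mathbf e_{j-1}/\sqrt{c_{j-1}}-\mathbf e_j/\sqrt{c_j}.$$
Put $w=(\sqrt{c_j})_{j\le J}$. The columns are independent and orthogonal to $w$. By counting dimensions, columns $a+1,\dots,i$ span exactly the vectors that are supported on nodes $a,\dots,i$ and orthogonal to $w$.

Cut the columns into $\nu$ consecutive *segments* of length $\Lambda$. Let $P_0$ and $P_1$ consist of the even and the odd segments. Segments of the same parity touch disjoint sets of nodes.

**Lemma 4.** *If $x$ is supported on columns $1,\dots,j$, then $\|Px-\mathbf e_0\|^2\ge1/C_j$. The unrestricted minimum is $1/C_J$, attained at $x^\star_i=1-C_{i-1}/C_J\in[0,1]$.*

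*Proof.* The residual is supported on nodes $0,\dots,j$ and has inner product $-1$ with $w$. Cauchy–Schwarz gives the bound. Substitution gives $Px^\star-\mathbf e_0=-w/C_J$, whose squared norm is $1/C_J$. ∎

For a fixed vector $r$, the *gain* of a set of columns is the squared norm of the projection of $r$ onto their span.

**Lemma 5.** *Let $r$ be supported on nodes $0,\dots,j$, and let $\pi\in\{0,1\}$. The columns of $P_\pi$ with index at most $j+L$ have at least $\theta$ times the gain of all columns of $P_\pi$.*

*Proof.* Gains add over the segments of $P_\pi$, so consider one segment, with nodes $a,\dots,a+\Lambda$. If $a>j$, its gain is zero. If $a+\Lambda\le j+L$, all its columns are used.

The remaining case is $a\le j$ and $j+L<a+\Lambda$. This forces $m\ge2$, so $\theta\le1/(3m)$. Let $r'$ be the restriction of $r$ to the segment, $\beta=\langle r',w\rangle$, and $C(i)=c_a+\dots+c_i$. For $j\le i\le a+\Lambda$, columns $a+1,\dots,i$ have gain
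$$\gamma(i)=\|r'\|^2-\frac{\beta^2}{C(i)}=\gamma(j)+\frac{\beta^2}{C(j)}\cdot\frac{C(i)-C(j)}{C(i)},$$
where $\gamma(j)\ge0$. The weights satisfy
$$C(j+L)-C(j)=c_a/m,\qquad C(a+\Lambda)-C(j)\le(1+\varrho)c_a\le3c_a .$$
Since also $C(j+L)\le C(a+\Lambda)$, we get $\gamma(j+L)\ge\gamma(a+\Lambda)/(3m)\ge\theta\,\gamma(a+\Lambda)$. ∎

### A.2 Hiding the Path

**The instance.** An algorithm submits at most $q=T(L+2K)+K$ vectors: the arguments of its products, the vectors $u$ and $z$ of its calls, and the $K$ blocks of its output. Put $M=3q(J+1)$.

We use $M$ copies of the path. That is, $P_0$ and $P_1$ act by left multiplication on matrices with $M$ columns. This involves three Euclidean spaces of matrices: the two domains and the common codomain. In each of them, rows keep their index along the path.

Let $O_0,O_1$ and $O$ be independent, uniformly random orthogonal maps of the two domains and the codomain. Fix a unit vector $v\in\mathbb R^M$. For each parity $\pi$, give $K/2$ workers the same block, and define the target:
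$$A_k=OP_\pi O_\pi^\top,\qquad b=O(\mathbf e_0v^\top).$$

**The solver.** The solver follows the algorithm's queries and maintains a subspace $Z\subseteq\mathbb R^M$ and a frontier $j$. Initially $Z=\{0\}$ and $j=0$. Call a matrix *exposed* if its rows of index at most $j$ lie in $Z+\mathbb Rv$ and its other rows lie in $Z$. The exposed matrices form a subspace of each of the three spaces, and $\mathbf e_0v^\top$ is exposed. The state changes as follows.

1. When a vector is submitted, take its preimage $X$ under $O$, $O_0$ or $O_1$. Let $X^\perp$ be the component of $X$ orthogonal to the exposed subspace, and add the rows of $X^\perp$ to $Z$. Now $X$ is exposed.
2. After a product, increase $j$ by one. Since $P$ is bidiagonal, the preimage of the answer is exposed.
3. For the calls of a round, first process all their vectors by rule 1. Then increase $j$ by $L$, and minimize each subproblem over the updates whose preimage is exposed.

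At the end, $j\le2LT$.

**Lemma 6.** *This solver always satisfies (4).*

*Proof.* Up to a constant, the subproblem is $\frac s2\|A_k\Delta+A_kz+u/s\|^2$. The preimage of $A_kz+u/s$ is exposed before the frontier is increased from $j$ to $j+L$.

Let $v'$ be the normalized projection of $v$ onto $Z^\perp$, omitted if the projection is zero. Choose an orthonormal basis of $\mathbb R^M$ consisting of a basis of $Z$, the vector $v'$, and further vectors. The subproblem splits into one path problem per basis vector.

The problems belonging to $Z$ are solved exactly. Those belonging to the further vectors have zero residual. The problem belonging to $v'$ has a residual supported on nodes $0,\dots,j$, and it is minimized over the columns up to $j+L$. By Lemma 5, the total decrease is at least $\theta$ times the best possible decrease. This is (4). ∎

**Lemma 7.** *Averaged over the rotations and the algorithm's randomness, $\mathbb EF(\alpha)-F^\star\ge1/(8\Gamma)$.*

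*Proof.* Let $\omega=\operatorname{dist}(v,Z)^2$, so that initially $\omega=1$. We first show that $\mathbb E\omega\ge1/2$ at the end.

Before a submission, condition on the algorithm's random seed, the history of $(Z,j)$, and the restrictions of $O,O_0,O_1$ to the exposed subspaces. These determine $b$, all earlier answers, and the submitted vector. They are obtained by adaptively evaluating the three maps and their transposes. By invariance of the uniform distribution, each map is conditionally a uniformly random isometry from the complement of its exposed subspace onto the complement of that subspace's image.

Hence $X^\perp$ is zero or has a uniformly random direction in the complement. In the second case we may replace it by a standard Gaussian matrix in the complement, since only its row span matters. The rows of this matrix are independent, and they are of two kinds.

- Rows of index at most $j$ are orthogonal to $Z+\mathbb Rv$. Adding them gives a subspace $Z'$ and leaves $\omega$ unchanged.
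- The other rows are standard Gaussian in $Z^\perp$. Their projections onto $Z'^\perp$ span a uniformly random subspace of $Z'^\perp$, of dimension at most $J+1$.

At all times $\dim Z'\le q(J+1)$. So one submission reduces $\omega$ in expectation by at most
$$\frac{J+1}{M-q(J+1)}=\frac1{2q}.$$
Summing over the submissions gives $\mathbb E\omega\ge1/2$.

Now add the preimages of the output blocks within each parity, and assemble the two sums into $X\in\mathbb R^{J\times M}$. Then
$$F(\alpha)=\tfrac12\|PX-\mathbf e_0v^\top\|^2,$$
and the rows of $X$ beyond $j$ lie in $Z$. Split this objective along the basis used in Lemma 6. Every part has non-negative suboptimality. The part belonging to $v'$ has target $\sqrt\omega\,\mathbf e_0$, and its coefficient vector $Xv'$ is supported on columns $1,\dots,j$. Lemma 4 gives
$$F(\alpha)-F^\star\ge\frac\omega2\Big(\frac1{C_j}-\frac1{C_J}\Big)\ge\frac\omega{4\Gamma}.$$
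Taking expectations finishes the proof. ∎

Some fixed choice of the rotations therefore satisfies the same bound. The quantities $D$ and $\varepsilon_0$, and condition (2), do not depend on this choice. Also $0<\varepsilon_0\le F(0)=1/2$.

### A.3 Proof of Theorem 1

For $x\in\mathbb R^J$, let $x^{(0)}$ and $x^{(1)}$ be its parts on the even and odd segments. With the convention $x_0=x_{J+1}=0$, define
$$|x|^2:=\|P_0x^{(0)}\|^2+\|P_1x^{(1)}\|^2=\sum_{j\text{ not a joint}}(Px)_j^2+\sum_{j\text{ a joint}}\frac{x_j^2+x_{j+1}^2}{c_j}. \tag{8}$$
Sharing $x$ equally among the $K/2$ workers of each parity gives a parameter vector with squared $Q$-norm $\frac2K|x|^2$.

**(a)** Take $\varrho=1$. Then $C_{2LT}\le1+4T/m$, so we may choose $\Gamma=1+24\theta T$. The matrix $x^\star v^\top$ is optimal. Lemma 4 and (8) give
$$|x^\star|^2\le1/C_J+2\nu\le5\Gamma .$$
Hence $KD^2+\varepsilon_0\le10.5\,\Gamma$. By Lemma 7,
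$$\mathbb EF(\alpha)-F^\star\ge\frac1{8\Gamma}\ge\frac{KD^2+\varepsilon_0}{84\,\Gamma^2}.$$

**(b)** Put $\chi=\sqrt{20/\kappa}\le1/4$ and $\varrho=(1-\chi)^{-2}$. Then $\varrho\le2$ and $\log\varrho\le\frac83\chi\le12/\sqrt\kappa$.

We first verify (2). Let $r=Px$, so that $x_{j+1}=\sum_{i\le j}\sqrt{c_i}\,r_i$. Let $r^{[a]}$ be the restriction of $r$ to the nodes $i$ with $\lfloor i/\Lambda\rfloor=a$. These nodes have total weight at most $2\varrho^a$. At the joint $j=a'\Lambda$, Cauchy–Schwarz gives
$$\frac{\max\{|x_j|,|x_{j+1}|\}}{\sqrt{c_j}}\le\sqrt2\sum_{a\le a'}(1-\chi)^{a'-a}\|r^{[a]}\| .$$
By Young's convolution inequality and (8),
$$|x|^2\le(1+4/\chi^2)\|Px\|^2\le5\|Px\|^2/\chi^2 .$$
For any $\alpha$, form $X$ as in Lemma 7. Then $F(\alpha)-F^\star=\frac12\|P(X-x^\star v^\top)\|^2$. Subtracting $X-x^\star v^\top$ in equal shares from the workers turns $\alpha$ into a minimizer. Applying the last inequality to each column of this difference gives
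$$K\operatorname{dist}_Q(\alpha,\arg\min F)^2\le\frac{20}{\chi^2}(F(\alpha)-F^\star)=\kappa\,(F(\alpha)-F^\star).$$

Finally, $2T/m\le12\theta T$ and $1-1/\varrho\ge\chi$, so
$$C_{2LT}\le\frac{2\varrho^{2T/m}}{1-1/\varrho}\le\sqrt{\kappa/5}\;e^{144\theta T/\sqrt\kappa}=:\Gamma .$$
Lemma 7 gives an expected error of at least $1/(8\Gamma)\ge\varepsilon_0/(4\Gamma)$. The claim follows because $4/\sqrt5\le2$. ∎

### A.4 Model Decrease

We now turn to Algorithm 1. For every $\lambda>0$, the infima $\Psi_t^\star$ and $\Phi_t^\star$ of the models are finite. To see this, let $\ell_\star$ linearize $h$ at a minimizer $\alpha^\star$. Optimality gives $\ell_\star+g\ge F^\star$, so $\phi_i\ge F^\star+\ell_i-\ell_\star$. By (1), the affine function $\ell_i-\ell_\star$ is at most a multiple of $\|\cdot-\alpha^\star\|_Q^2$. It is therefore constant along $\ker Q$, and the quadratic term in (5) dominates it.

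Define
$$G_t=\Phi_t(z_{t-1})-\Phi_t^\star,\qquad R_t=\Phi_t(z_t)-\Phi_t^\star .$$
Summing (4) over the workers and iterating $N$ times gives $R_t\le\eta^NG_t$.

The function $\Phi_t-\frac\lambda2\|\cdot\|_Q^2$ is convex. Evaluating it at a midpoint gives, for all $z,z'\in\operatorname{dom}g$,
$$\tfrac\lambda4\|z-z'\|_Q^2\le(\Phi_t(z)-\Phi_t^\star)+(\Phi_t(z')-\Phi_t^\star). \tag{9}$$
Since $\lambda=180\sigma$, this implies
$$15\sigma\|\Delta_t\|_Q^2\le(G_t+R_t)/3 . \tag{10}$$

**Lemma 8.** *If $\sigma$ is valid, then $\Phi_1\ge3F$, and (6) holds for all $t\ge2$ and all $p$.*

*Proof.* We have $\Phi_1=3\phi_1+\frac\lambda2\|\cdot-\alpha_0\|_Q^2$ and $y_1=\alpha_0$. So the first claim follows from (1) and $\lambda\ge3\sigma$.

For every $z$, convexity and (1) give
$$d_t(z)\le h(z)-\ell_{t-1}(z)\le\tfrac\sigma2\|z-y_{t-1}\|_Q^2 .$$
The left side of (6) equals $S_{t-1}d_t(x_{t-1}+2tp/S_{t-1})$. Moreover, $x_{t-1}-y_{t-1}=(t-1)\Delta_{t-1}/S_{t-1}$. The left side is therefore at most
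$$\frac{\sigma}{t(t-1)}\big\|(t-1)\Delta_{t-1}+2tp\big\|_Q^2\le\frac{3\sigma(t-1)}t\|\Delta_{t-1}\|_Q^2+\frac{6\sigma t}{t-1}\|p\|_Q^2 .$$
Here we used $\|a+a'\|_Q^2\le3\|a\|_Q^2+\frac32\|a'\|_Q^2$. For $t\ge2$ this gives (6). ∎

Define the potential
$$V_t=E_t-4R_t-3\sigma\|\Delta_t\|_Q^2,\qquad\text{where}\quad E_t=\Psi_t(z_t)-S_t\phi_t(x_t).$$
The next two lemmas assume only the stated instances of (6). They do not assume that $\sigma$ is valid.

**Lemma 9.** *We have $V_1\ge-4R_1$. If $t\ge2$ and (6) holds at $p_t$, then*
$$V_t-V_{t-1}\ge(G_t-16R_t)/3 .$$

*Proof.* Since $x_1=z_1$, we have $E_1=\frac\lambda2\|\Delta_1\|_Q^2$. This gives the first claim.

Let $t\ge2$. Convexity gives $S_t\phi_t(x_t)\le S_{t-1}\phi_t(x_{t-1})+t\phi_t(z_t)$. Since $\phi_t=\phi_{t-1}+d_t$, it follows that
$$E_t-E_{t-1}\ge\Psi_{t-1}(z_t)-\Psi_{t-1}(z_{t-1})-S_{t-1}d_t(x_{t-1}). \tag{11}$$

The look-ahead enters here. With $\beta=t/(t+1)\in[2/3,1)$, definition (5) gives, on $\operatorname{dom}g$,
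$$\Psi_t=\Phi_{t-1}+t\,d_t,\qquad\Psi_{t-1}=(1+\beta)\Psi_t-\beta\,\Phi_t . \tag{12}$$
We also have
$$\Phi_{t-1}(z_t)-\Phi_{t-1}(z_{t-1})\ge-R_{t-1},\qquad \Phi_t(z_{t-1})-\Phi_t(z_t)=G_t-R_t .$$
Combining these with (12), and using $(1+\beta)\Delta_t=-2p_t$, we get
$$\begin{aligned}\Psi_{t-1}(z_t)-\Psi_{t-1}(z_{t-1})&\ge\beta(G_t-R_t)-(1+\beta)R_{t-1}+(1+\beta)t\langle\delta_t,\Delta_t\rangle\\&\ge\tfrac23G_t-R_t-2R_{t-1}-2t\langle\delta_t,p_t\rangle .\end{aligned}$$
Insert this in (11) and apply (6), noting that $\|p_t\|_Q\le\|\Delta_t\|_Q$:
$$E_t-E_{t-1}\ge\tfrac23G_t-R_t-2R_{t-1}-3\sigma\|\Delta_{t-1}\|_Q^2-12\sigma\|\Delta_t\|_Q^2 .$$
Hence $V_t-V_{t-1}\ge\frac23G_t-5R_t-15\sigma\|\Delta_t\|_Q^2$. Inequality (10) completes the proof. ∎

### A.5 Function Decrease and Proof of Theorem 2

**Lemma 10.** *Let $t\ge2$ and $z\in\operatorname{dom}g$. If (6) holds at $p=z_{t-1}-z$, then*
$$S_tF(y_t)+V_{t-1}\le2\Psi_t(z)-\Psi_t(z_{t-1}).$$

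*Proof.* Since $F(y_t)=\phi_t(y_t)$, convexity gives
$$S_tF(y_t)\le S_{t-1}\phi_t(x_{t-1})+t\phi_t(z_{t-1})=\Psi_t(z_{t-1})-E_{t-1}+S_{t-1}d_t(x_{t-1}).$$
By (12), and by (9) applied to $\Phi_{t-1}$,
$$\Psi_t(z_{t-1})-\Psi_t(z)\le2R_{t-1}-\tfrac\lambda4\|p\|_Q^2+t\langle\delta_t,p\rangle .$$
Add twice the second inequality to the first and apply (6):
$$S_tF(y_t)+\Psi_t(z_{t-1})-2\Psi_t(z)\le-V_{t-1}+(12\sigma-\tfrac\lambda2)\|p\|_Q^2\le-V_{t-1}.\qquad∎$$

Because $\phi_i\le F$, evaluating $\Psi_t$ at the minimizers of $F$ gives
$$\Psi_t^\star\le S_tF^\star+90\sigma D^2 . \tag{13}$$

**Proof of Theorem 2.** The value $N=\lceil(\log16)/\theta\rceil\le4/\theta$ satisfies $\eta^N\le e^{-\theta N}\le1/16$. Statement (a) is immediate for $t=1$, so let $t\ge2$.

By Lemma 8, Lemmas 9 and 10 apply without restriction. Take the infimum over $z$ in Lemma 10, and use $\Psi_t(z_{t-1})\ge\Psi_t^\star$, (13) and Lemma 9. This gives
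$$0\le S_t\big(F(y_t)-F^\star\big)\le Y_{t-1}:=90\sigma D^2+4R_1+\frac13\sum_{i=2}^{t-1}(16R_i-G_i). \tag{14}$$
Each term of the sum is non-positive. Since $\Phi_1(\alpha_0)=3F(\alpha_0)$ and $\Phi_1\ge3F$, we have $G_1\le3\varepsilon_0$, and so $4R_1\le\varepsilon_0$. This proves (a).

For a randomized solver, (14) holds on every sample path, since its proof did not use (4). The quantity $G_i$ is finite and is determined before the calls of iteration $i$. Given that history, $\mathbb E[16R_i]\le G_i$. Thus $(Y_t)$ is a non-negative supermartingale with $\mathbb EY_1\le90\sigma D^2+\varepsilon_0$, and (a) holds in expectation.

Under (2) we have $\sigma D^2\le\kappa\varepsilon_0$. The bound in (a) is then at most $(180\kappa+2)\varepsilon_0/t^2$, which proves (b). ∎

### A.6 Bound on the Restarts and Proof of Theorem 3

**The parameters stay bounded.** By Lemma 8, no model test fails once $\sigma\ge\sigma_\star$. Hence $\sigma\le2\sigma_\star$ throughout.

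Suppose that $\eta^N\le1/16$ and that all model tests of the current run have passed. Lemma 9 then gives $V_{t-1}\ge-4R_1$. The first model test gives
$$15R_1\le G_1-R_1=3F(\alpha_0)-\Phi_1(z_1)\le3\big(F(\alpha_0)-F(z_1)\big).$$
So $4R_1\le F(\alpha_0)-F(z_1)$, and Lemma 10 with $z=\hat z$ yields (7). Thus $N$ is doubled only while $\eta^N>1/16$, and $N\le8/\theta$ throughout.

**A late audit certifies accuracy.** Consider any run, even one whose $\sigma$ or $N$ is too small. Suppose that it passes an audit at a time $t$ with $tN\ge1/\theta$. Then $\eta^{tN}\le1/2$, so the audit at least halves the error in $\Psi_t$. Equivalently,
$$2\Psi_t(\hat z)-\Psi_t(z_{t-1})\le\Psi_t^\star .$$
By (7) and (13),
$$S_t\big(F(y_t)-F^\star\big)\le90\sigma D^2+\varepsilon_0 .$$
Put $H=\sqrt{(180D^2+2\varepsilon_0)/\varepsilon}\ge1$. Since $\sigma\ge1$, the point $y_t$ is $\varepsilon$-accurate if also $t\ge\sqrt\sigma H$.

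**Counting the rounds.** Let $t_\star$ be the least power of two that is at least $\max\{2,\sqrt\sigma H,1/(\theta N)\}$. By the end of the audit at $t_\star$, the run has either restarted or reached accuracy $\varepsilon$. Its iterations and audits up to that point use at most
$$3t_\star N\le6N\sqrt\sigma\,H+6/\theta$$
rounds.

The product $N\sqrt\sigma$ grows by a factor of at least $\sqrt2$ at each restart, and it never exceeds $8\sqrt{2\sigma_\star}/\theta$. The first terms therefore sum to $O(\sqrt{\sigma_\star}H/\theta)$. There are at most $1+\log_2(2\sigma_\star)+\log_2(8/\theta)$ runs, so the second terms sum to $O\big((1+\log\sigma_\star+\log\frac1\theta)/\theta\big)$. Since $1+\log\sigma_\star=O(\sqrt{\sigma_\star}H)$, the theorem follows. ∎
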